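\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\Next}{\mathrm{Next}}
\newcommand{\Above}{\mathrm{Above}}

\title{Mis\`ere Connect Games are Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Mis\`ere Connect Four, two players drop pieces into the columns of a grid, and whoever completes a line of four loses. Steele and Larremore solved this game for every line length and board size: at a fixed height, the outcome on wide boards depends only on the parity of the width. We replace lines by a finite set $\cS$ of shapes, forbidden to both players. Shapes are taken up to translation and need not be connected. We prove that on empty boards of height three, the outcome can then follow a computation on the width. A set $K$ of positive integers is decidable in space polynomial in $n$ if and only if there are a set $\cS$ and a polynomial $p$ such that, for all large $n$, the second player wins at width $p(n)$ exactly when $n\in K$. Consequently, for one fixed $\cS$, finding the winner of the empty board from its width in binary is EXPSPACE-complete. It is also undecidable whether a given $\cS$ has eventually periodic outcomes, or even whether every width is a draw.
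\end{abstract}

\section{Introduction}

The least that one can ask of a solution to a game is the name of the winner from the opening position. Allis calls this an \emph{ultra-weak} solution~\cite{allis}. When a game can be played on boards of any size, an ultra-weak solution is an infinite table of outcomes, and one hopes that the table has a short description.

For Mis\`ere Connect $k$, it does. Steele and Larremore~\cite{sl} showed that, for $w\geq k\geq3$, a board of width $w$ and odd height at least three is won by the second player (P2) when $w$ is even and by the first player (P1) when $w$ is odd. Their \emph{delayed take-even} strategy reduces the game to a contest in the bottom row. They settle that contest twice, once by pairing cells and once by tracking finitely many types of position. The reduction makes little use of the fact that the forbidden shape is a line. One may therefore hope that every game of this kind has an eventually periodic table at each height, and that a search for a finite-state strategy would find it.

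There is a second reason for that hope. Games with general shapes go back to Harary~\cite{gardner}, and are often studied in a one-sided form, in which only one player's shapes count. In a one-sided game on a row, a shape that can be forced at width $w$ can be forced at width $w+2$, by pairing the two new cells. The outcome is then eventually a function of parity, whatever the shapes may be.

This paper shows that the hope fails once the same shapes are forbidden to both players. It fails on boards of height three, with no pieces placed in advance. For any sufficiently easy set $Q$ of integers, such as the primes, we build a finite set of shapes whose outcomes are those of Table~\ref{table}. It follows that, after a polynomial change of variable, the sets of widths won by P2 are exactly the sets decidable in space polynomial in the width. Ultra-weak solutions can thus be as hard as exhaustive search allows, and no algorithm can tell which games have periodic ones.

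\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & width $an+b$ (even) & width $an+b+1$ (odd)\\
\hline
lines of length $k\geq3$ \cite{sl} & P2 & P1\\
\hline
our shapes, $n\in Q$ & P2 & P1\\
our shapes, $n\notin Q$ & Draw & Draw\\
\hline
\end{tabular}
\caption{Outcomes on empty boards of height three, for large $n$. The set $Q$ is as in Theorem~\ref{main}. The shapes and the even constants $a,b$ depend on $Q$.}
\label{table}
\end{table}

The closest earlier result known to us is due to Hellouin de Menibus and Pallen~\cite{hp}, who proved undecidability for a game on an infinite grid. There, the players choose the colors they place, and one player tries to create a pattern while the other tries to prevent it. Fink~\cite{fink} and Larsson and W\"astlund~\cite{lw} embedded computations in the outcome tables of impartial games on several heaps. Gledel and Oijid~\cite{go} proved avoidance games PSPACE-complete when an arbitrary hypergraph is the input. Our games offer less to build with. The rules are the same in every column and for both players, a shape sees only one player's pieces, and the only input is the distance between the walls.

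We borrow several tools: the delayed take-even strategy~\cite{sl}, pairing strategies~\cite{hj}, Chlebus's encoding of alternating machines by tiling games~\cite{chlebus}, and the use of two one-way heads to compare distant parts of a word~\cite{rosenberg}. Checks that relate two independently advancing processes also appear in Gimbert's undecidability proof for distributed games~\cite{gimbert}.

\section{Rules and Notation}

A \emph{shape} is a finite nonempty subset of $\mathbb Z^2$. For a finite set $\cS$ of shapes, \emph{Mis\`ere Connect $\cS$} is played as follows. Starting with P1, the players alternately put a piece in the lowest empty cell of a column that is not full. A player whose pieces cover a translate of a shape in $\cS$ loses at once. If the board fills without a loser, the game is a draw. Our boards start empty, with columns $0,\dots,w-1$ and rows $0,1,2$, numbered upward. All intervals are intervals of integers.

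In the \emph{row game}, the players alternately claim cells of $[0,w)$, starting with P1, until none remain. We call the player who moves last \emph{Follower} (he), and the other player \emph{Leader} (she). Thus Follower is P2 when $w$ is even and P1 when $w$ is odd. He always faces an odd number of empty cells, and she ends with $\lfloor w/2\rfloor$ cells. A \emph{pattern} is a finite nonempty subset of $\mathbb Z$. A player \emph{owns} a pattern if their cells contain a translate of it.

\section{Building the game}

Our goal is the following theorem. Its time bound is in terms of the number $n$, and not the number of its digits.

\begin{theorem}\label{main}
Let $Q$ be a set of positive integers accepted by an alternating Turing machine that runs for $O(n^{1/5})$ steps on the binary input $n$. From the machine one can compute a finite set $\cS$ of shapes and positive even integers $a,b$ such that Mis\`ere Connect $\cS$ on the empty board of height three has the following outcomes.
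\begin{enumerate}
\item[(i)] For all sufficiently large $n\in Q$, P2 wins at width $an+b$ and P1 wins at width $an+b+1$.
\item[(ii)] The game is a draw at every width $w\geq1$ such that $|w-(an+b)|\geq a/2$ for all $n\in Q$.
\end{enumerate}
\end{theorem}

The proof has seven parts. First, we use the upper rows to give the players different obligations in the bottom row. Second, we express membership in $Q$ as Follower's ability to write a word of a certain length. Third, we check that word by local rules, even though moves may come in any order. Fourth and fifth, we turn those rules into pieces and then into shapes. Sixth and seventh, we give strategies for Leader and Follower. We then draw the consequences.

The width enters through the walls. Follower must light a beacon at each end of his word, and lighting a beacon normally costs him the game. Near a wall, however, the shape that would punish him does not fit on the board. His word must therefore reach from one side of the board to the other.

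\subsection{From three rows to one}

For a pattern $P$ and $r\in\{1,2\}$, let $P^{(r)}=(P\times\{0\})\cup\{(\min P,r)\}$. This is $P$ with one extra cell above its left end. Given finite sets of patterns $\cB$ and $\cL$, put
\begin{equation}\label{shapes}
\cS=\{P^{(1)}:P\in\cB\cup\cL\}\ \cup\ \{P^{(2)}:P\in\cB\}.
\end{equation}
Although $\cS$ treats the players alike, in effect $\cB$ binds both of them and $\cL$ binds only Leader.

\begin{lemma}\label{lift}
The following hold for Mis\`ere Connect $\cS$ at height three.
\begin{enumerate}
\item[(a)] If Follower can play the row game without owning a pattern of $\cB$, then he can avoid losing. If he can at the same time make Leader own a pattern of $\cL$, then he wins.
\item[(b)] Suppose Leader can play the row game so that, at its end, she owns no pattern of $\cB$, and she owns a pattern of $\cL$ only if Follower owns a pattern of $\cB$. Then she can avoid losing.
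\end{enumerate}
\end{lemma}

\begin{proof}
(a) Follower uses delayed take-even: he follows his row strategy in row 0 and covers every piece that Leader puts in row 1. He never occupies row 1, so he completes no $P^{(1)}$. He completes no $P^{(2)}$ because he avoids $\cB$. If the board were to fill, Leader would hold all of row 1, and hence a translate of $P^{(1)}$ for every $P$ that she owns in row 0.

(b) Until row 0 is full, Leader follows her row strategy and covers every piece that Follower puts in row 1. Neither now nor later will she hold both upper cells of a column. She also avoids $\cB$. She can therefore lose only by holding the row-1 cell above the left end of one of her own $\cL$-patterns in row 0.

When row 0 fills, it is her turn, every column has height one or three, and she holds nothing in row 1. Suppose Follower owns a pattern of $\cB$ in row 0, with its left end in column $c$. If column $c$ is full, he holds its row-1 cell and has already lost. Otherwise she takes that cell, which is safe because it lies above his piece. From then on she covers each of his moves. He must eventually take the top of column $c$, and so he loses.

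If Follower owns no pattern of $\cB$, then she owns none of $\cL$. She plays in any column of height one. Whenever he fills that column she starts another, and whenever he starts a different column she covers him. She never plays on her own row-1 piece, so she does not lose.
\end{proof}

\subsection{A word whose length is a member of $Q$}

A \emph{word game} has a finite alphabet in which every letter carries a \emph{tag} in $\mathbb Z/3$. Some letters are \emph{first-row letters}, and some first-row letters of tag 0 are \emph{start letters}. One other letter is the \emph{end letter}. There is a binary relation $\Above$ on letters, and a set $\Next$ of triples (letter, bit, letter). Whenever $(c,u,c')\in\Next$, we require that
\begin{itemize}
\item the tag of $c'$ is one more than that of $c$;
\item $c$ is not the end letter, and $c'$ is not a start letter;
\item $c'$ is a first-row letter only if $c$ is, and if $c$ is one but $c'$ is not, then $c'$ has tag 0.
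\end{itemize}

Follower writes letters $c_0,c_1,\dots$, beginning with a start letter, and Leader answers each $c_q$ with a bit $u_q$. Let $m$ be the number of first-row letters written. The word $c_0\cdots c_N$ is \emph{finished} if $c_N$ is the end letter and
\[
(c_q,u_q,c_{q+1})\in\Next\quad(0\leq q<N),\qquad (c_{q-m},c_q)\in\Above\quad(m\leq q\leq N-2).
\]

The next lemma is the usual simulation of a machine by a tiling game~\cite{chlebus}, with a counter added to fix the length.

\begin{lemma}\label{word}
From the machine for $Q$ one can compute a word game with two properties.
\begin{enumerate}
\item[(a)] Leader has a rule for choosing bits, depending only on the letters so far, under which every finished word has $N=100n$ for some $n\in Q$.
\item[(b)] For all large $n\in Q$, Follower can force a finished word with $N=100n\geq m+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The word is a list of rows of length $m$. Each row has three layers: a configuration of a one-tape alternating machine with binary branching, a binary counter, and a pointer to one position $s\in[0,m)$. In row 0 the counter has some value $r\geq1$. The configuration in that row is initial, and its tape holds a binary number $n\geq1$ and a copy of the other two layers.

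This machine measures $m$ and $s$, checks that $mr+s+2=100n$, and then simulates the machine for $Q$ on $n$. It rejects if the check fails or its $m$ cells do not suffice. Halting configurations repeat.

Each new row copies the pointer and an end-of-row mark, lowers the counter by one, and contains a successor of the previous configuration. If that configuration is universal, the successor is selected by Leader's bit after the previous row. The exception is the last row, which may begin only after a row with counter 1 and an accepting configuration. It copies the pointer layer as far as the pointer, and then closes with a filler letter and the end letter. Hence $N=mr+s+2$, and the last pointer is at position $N-2$.

A finite automaton can check these conditions while reading each row in parallel with the preceding one. Let each letter hold its row symbol, a tag, a state of that automaton and, after row 0, a copy of the symbol $m$ places earlier. Then $\Above$ checks the copies and $\Next$ checks the run. The first-row letters are those of row 0.

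Call a configuration \emph{winning} if the existential player can force acceptance from it. At a universal configuration that is not winning, Leader selects a successor that is not winning. A finished word must then begin with a winning configuration, so $N=100n$ and $n\in Q$. This proves (a).

For (b), Follower takes $m$ to be a multiple of three of order $n^{1/4}$, and finds $r$ and $s$ by dividing $100n-2$ by $m$. The machine needs $O(n^{1/5})$ work space and $O(m^2+n^{2/5})=O(n^{1/2})$ steps, while $r$ has order $n^{3/4}$. For large $n$ it therefore accepts within the available space and time.
\end{proof}

\subsection{Checking the word with local rules}

Two difficulties stand between the word game and the row game. The relation $\Above$ compares letters that are arbitrarily far apart, and nothing makes players fill a row from left to right. We handle both in an intermediate \emph{question game}.

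The game has a finite interval of \emph{blocks}. Block $p$ has three variables: a \emph{writer} $W_p$, a \emph{reader} $R_p$ and a \emph{judge} $J_p$. Follower asks each variable one question, in any order he likes, and Leader answers immediately. Questions and answers come from fixed finite sets.

\paragraph{Two heads.} The question at a writer or reader includes the word \emph{go} or \emph{stop}, and the answer includes \emph{agree} or \emph{object}. The variable is \emph{passed} if these are go and agree, and \emph{contested} if they are go and object. At $W_p$, the question also includes a letter $c_p$, and the answer also includes a bit $u_p$.

Think of the passed readers and the passed writers as the progress of two heads along the word. Call a pair of letters $(c,c')$ \emph{good} if one of the following holds:
\begin{itemize}
\item $c$ is a start letter and $c'$ is a first-row letter;
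\item $c'$ is not a first-row letter, and its tag is one more than that of $c$;
\item $c'$ is not a first-row letter, the tags are equal, and $(c,c')\in\Above$.
\end{itemize}
Leader will be able to object safely exactly when the letters under the heads are not good. This keeps the heads one row apart.

\paragraph{The judge.} The answer at $J_p$ includes a state of a finite automaton, which we also denote by $J_p$. A state is \emph{idle}, \emph{caught}, \emph{finished} or \emph{running}. A running state holds a letter $c$, a bit $u$, and possibly a \emph{note}. Its successor in block $p$ is found as follows.
\begin{enumerate}
\item If there is no note and $R_p$ is not passed, make a note of $c$ and of whether $R_p$ is contested.
\item Suppose $W_p$ is not passed. The successor is caught if there is a note, its letter $c^*$ makes $(c^*,c)$ good, and either $W_p$ or the noted reader is contested. Otherwise it is idle.
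\item Suppose $W_p$ is passed. If $(c,u,c_p)\notin\Next$, the successor is idle. Otherwise it is finished if $c_p$ is the end letter, and running with $c_p$, $u_p$ and the current note if not.
\end{enumerate}
The successor of any other state is idle.

\paragraph{Order.} Each block $p$ has five \emph{arrows}, which give the intended order of questions:
\[
W_{p-1}\to W_p,\quad R_{p-1}\to R_p,\quad J_{p-1}\to J_p,\quad W_p\to R_p,\quad R_p\to J_p .
\]
For each arrow $V\to V'$, the answer at $V$ includes a \emph{guess} bit and the question at $V'$ includes a \emph{secret} bit. Block $p$ is \emph{sound} if guess and secret differ on all five of its arrows. Follower can arrange this by asking in the intended order. If he asks out of order, Leader can copy his secret.

Four rules may be imposed on Leader at block $p$. Each depends only on the six variables of blocks $p-1$ and $p$, and none applies to the leftmost block.
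\begin{enumerate}
\item[(R1)] If $p$ is sound and $c_p$ is not a start letter, then $J_p$ is the successor of $J_{p-1}$.
\item[(R2)] $J_p$ is not caught.
\item[(R3)] If $p$ is sound and $c_p$ is a start letter, then $J_p$ is running with $c_p$, $u_p$ and no note.
\item[(R4)] $J_p$ is not finished.
\end{enumerate}

\begin{lemma}\label{question}
\begin{enumerate}
\item[(a)] For any set $Y$ of blocks, Leader can answer so that (R1) and (R2) hold everywhere, (R3) holds on $Y$, and (R4) fails at $p$ only if $p-100n\in Y$ for some $n\in Q$.
\item[(b)] Let $n\in Q$ be large and $p_1=p_0+100n$. Asking only in blocks $p_0-1,\dots,p_1$, Follower can force a failure of (R1) or (R2), or of (R3) at $p_0$, or of (R4) at $p_1$. All six variables of the failed rule will have been asked.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call a block \emph{orderly} if, for each of its five arrows, the tail is asked before the head. The leftmost block is not orderly. When Leader answers the tail of an arrow whose head has been asked, she copies the secret into her guess. Thus every sound block is orderly.

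When $J_p$ is asked, she can tell whether $p$ is orderly. If it is not, she answers idle. If it is, then $W_p$, $R_p$ and $J_{p-1}$ are known. She answers with the state prescribed in (R1) or (R3), whether or not $p$ is sound, except that she answers idle if $c_p$ is a start letter and $p\notin Y$. So (R1) holds everywhere and (R3) holds on $Y$.

A question at $W_q$ or $R_q$ has \emph{origin} $p_0\leq q$ if, once it is asked, the letters $c_{p_0},\dots,c_q$ are known and $c_{p_0}$ is the only start letter among them. The \emph{head positions} $(i,j)$ for $p_0$ are the largest $i,j\geq p_0$ such that $R_{p_0+1},\dots,R_i$ and $W_{p_0+1},\dots,W_j$ have already been passed. At a question with origin $p_0$, Leader agrees exactly when $(c_i,c_j)$ is known and good. At a writer, she chooses $u_q$ by applying Lemma~\ref{word}(a) to $c_{p_0}\cdots c_q$. Her other choices are arbitrary.

Suppose $J_p$ is caught or finished. Tracing the states back gives $p_0\in Y$ with $p_0<p$ such that blocks $p_0,\dots,p$ are orderly and only $p_0$ has a start letter. All readers and writers in these blocks have origin $p_0$.

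If $J_p$ is caught, the final head positions are $(i,p-1)$ for some $i<p$, their letters are good, and Leader contested $R_{i+1}$ or $W_p$. Let $(i',j')$ be the head positions when she did so. Their letters were known, because the blocks are orderly, and so they were not good. The positions could change only if $R_{i'+1}$ or $W_{j'+1}$ were passed. Both have origin $p_0$, so she would object to either. The positions therefore never changed, and $(i',j')=(i,p-1)$. This contradiction proves (R2).

If $J_p$ is finished, then $W_{p_0+1},\dots,W_p$ were passed, all the $\Next$ conditions hold, and $c_p$ is the end letter. Shift indices so that $p_0=0$ and $p=N$. Until $W_N$ is asked, the head positions move from $(0,0)$ to some $(i,N-1)$ by unit steps. Every position on this path has good letters, since a pass follows it. While $j<m$, this forces $i=0$. Once $j\geq m$, the tags force $j-i\equiv0$ or $1\pmod 3$. As $m\equiv0\pmod3$, the difference $j-i$ alternates between $m$ and $m+1$. Hence the path visits $(q-m,q)$ for every $m\leq q\leq N-2$, and all the $\Above$ conditions hold. The word is finished, so $N=100n$ with $n\in Q$.

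(b) Shift indices so that $p_0=0$, and put $N=100n$. Follower respects all the arrows of blocks $0,\dots,N$ and chooses his secrets to make those blocks sound. He first asks the variables of block $-1$, then $W_0$ and $R_0$. Writing letters by Lemma~\ref{word}(b) and saying go, he moves the heads along
\[
(0,0),(0,1),\dots,(0,m),(0,m+1),(1,m+1),(1,m+2),\dots,(N-2-m,N-1),
\]
and then asks $W_N$. All these positions have good letters. If Leader objects at any step, he abandons the route and says stop at the next variable of the other head, using a letter other than a start letter if one is needed.

In either case, he then asks the remaining readers and the judges, in order, through the last block whose writer he has asked. If Leader obeys (R3) at block 0 and (R1) afterward, the last judge is caught if she objected along the route. If she did not, then $J_N$ is finished.
\end{proof}

\subsection{Questions and answers made of pieces}

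A \emph{part} is a set of cells of even size, with a family of \emph{legal} subsets, each containing half of its cells. A filled part has a \emph{fault} if Leader's cells in it do not form a legal set. We use three kinds of part.

A \emph{pair} has two cells, and its legal sets are the two singletons.

A \emph{variable gadget} consists of one \emph{input pair} of cells for each bit of the question and one \emph{square} of four cells for each bit of the answer. (We fix binary codes in which every string denotes a question or an answer, respectively.) The six two-element subsets of a square form three complementary couples, which we label $0$, $1$ and $\star$. A set is legal if it contains half of the gadget, including at least one cell of each input pair and at most two of each square. A legal set with exactly one cell of each input pair has exactly two of each square. If, in addition, no square is labeled $\star$, the set is \emph{proper}. Its \emph{value} is then the question spelled by the input pairs and the answer spelled by the squares.

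A \emph{beacon} consists of a variable gadget with one input pair and one square, together with 36 extra pairs. A legal set contains one cell of each extra pair and a legal set of the small gadget, with one restriction: if the latter is proper, its answer bit must equal its question bit. The beacon's \emph{strip} consists of the square and one designated cell from each extra pair, 40 cells in all. A legal set is \emph{lit} if it contains only one cell of the strip, so that Follower holds the other 39.

\begin{lemma}\label{gadget}
Suppose the players alternate within an empty part, with Follower first.
\begin{enumerate}
\item[(a)] Leader can obtain a legal set. In a variable gadget she can do so by at most once reading a complete question and choosing any answer to it. If her final set is proper, she has done so, and its value is that question and answer.
\item[(b)] In a variable gadget, Follower can force a fault or a proper set with any question he chooses. In a beacon, he can force a fault or a lit set.
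\end{enumerate}
\end{lemma}

\begin{proof}
After Follower takes one cell of a square, the other three form a triangle whose sides are labeled $0$, $1$ and $\star$. For either bit $d$, Leader can take the corner between sides $d$ and $\star$, and so end with one of those labels. On the other hand, whichever corner she takes, Follower can leave her a side other than $\star$.

(a) A pair is trivial. In a variable gadget, Leader always meets a move in an empty input pair by taking its partner. Consider Follower's first move in a square. If every input pair is full, she reads the question, chooses her answer, and plays in every square by the triangle rule.

Otherwise she postpones her reply and takes a cell $x$ of an empty input pair. If Follower takes the partner of $x$ before he plays another square cell, she repeats this step: she enters another empty input pair or, if all are full, chooses her answer and makes the postponed reply.

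If he plays another square cell first, she takes the partner of $x$, so that her final set will not be proper. She pairs off the remaining cells within input pairs and within squares. If his two square cells lie in different squares, one of her pairs joins those two squares. Taking partners from now on gives her a legal set.

In a beacon she takes partners in the extra pairs, and in the small gadget she answers with the question bit.

(b) In a variable gadget, Follower goes through the input pairs, leaving Leader the cell that he wants her to have. If she does not take it at once, he does, which guarantees a fault. He then goes through the squares, avoiding $\star$. If she fails to reply within a square, he gets at least three of its cells. This guarantees a fault, since she has only one cell of each input pair. If she always replies, her set is proper.

In a beacon, he first takes the designated cells of the extra pairs in the same way. He then takes a cell of the square. If she replies in the input pair, he gets two more cells of the square and the beacon is lit. If she replies with a square cell $x$, he leaves a last square cell $z$ such that $\{x,z\}$ is not labeled $\star$. If she takes $z$, he plays in the input pair so that the question differs from her answer, which is a fault. Otherwise he takes $z$, and the beacon is lit.
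\end{proof}

\subsection{The shapes}

A \emph{track} consists of three variable gadgets and one beacon in each block. It holds one copy of the question game. Leader will be able to spoil a few copies, so we provide many.

\paragraph{Layout.} A \emph{domino} is a pair of adjacent cells. Lay out each strip as 40 consecutive cells, with its square in the middle four. Lay out every other cell of a variable gadget or beacon singly. Put four dominoes between any two consecutive items, whether strips or single cells, and keep the items of each part together. Choose $\ell\geq10$ so that every variable gadget and beacon then lies within $\ell$ consecutive cells.

Now lay out the parts of $2\ell^2$ tracks one after another in this way, with four dominoes at each end. They fill an interval $[0,Z)$ of even length, called the \emph{machinery}. Put $M=32Z$. Add four \emph{long pairs} $\{u,u+9\}$, for $u\in\{2Z,4Z,8Z,16Z\}$, and fill the rest of $[0,M)$ with dominoes. Dominoes and long pairs are parts, so $[0,M)$ is partitioned into parts. Note that $Z>100$ and $M>4\ell+1$.

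Shapes cannot specify where a block begins. For each \emph{phase} $t\in[0,M)$, we therefore consider the tiling of $\mathbb Z$ in which block $p$ is the translate $[t+pM,\,t+(p+1)M)$. Leader will be free to choose a phase, and Follower will use the following device to hold her to it.

A \emph{fork} for phases $t\neq t'$ is a triple of distinct cells $(x,y,z)$ such that $\{x,y\}$ is a part in phase $t$ and $\{y,z\}$ is a part in phase $t'$. A \emph{trap} consists of two disjoint forks $(x,y,z)$ and $(x',y',z')$ for the same phases, divided into the \emph{couples} $\{x,z\}$, $\{x',z'\}$ and $\{y,y'\}$. If Leader holds a cell of each couple, then she holds the middle and one end of a fork. She thus holds both cells of a two-cell part in phase $t$ or $t'$.

\begin{lemma}\label{fork}
For any phases $t\neq t'$ and $s$, there is a fork $(x,y,z)$ for $t,t'$ that lies in $[y-9,y+9]$ and avoids the machinery of phase $s$. The same is true of its translates by multiples of $M$.
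\end{lemma}

\begin{proof}
Modulo $M$, there are four left ends $y$ of long pairs in phase $t$, and they are at least $2Z$ apart. At most one lies in the machinery of phase $t'$, and at most one lies within distance 9 of the machinery of phase $s$. At most one is also a left end of a long pair in phase $t'$, because the twelve differences of $\{2,4,8,16\}$ are distinct modulo 32. Choose a remaining $y$. Its partner in phase $t$ is $y+9$, and its partner in phase $t'$ is $y-1$, $y+1$ or $y-9$.
\end{proof}

For each phase $s$, fix a periodic arrangement $\mathcal T_s$ of traps that avoids the machinery of phase $s$, includes traps for every two phases, and keeps distinct forks more than 40 cells apart. Fix a \emph{test interval} $T=[0,|T|)$ of even length that contains more than $2\ell$ traps of $\mathcal T_0$ for every two phases. Put
\[
E=|T|+4M,\qquad a=100M,\qquad b=2E-2M .
\]

\paragraph{The patterns $\cB$.} A \emph{streak} is a set of 39 cells in an interval $[y,y+40)$. A pattern of $\cB$ consists of a streak, one cell of $[y-E-40,\,y-E)$, and one cell of $[y+E+40,\,y+E+80)$. We include all such patterns with $y=0$. A translate fits on the board only if
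\begin{equation}\label{fits}
y>E\quad\text{and}\quad y+40<w-E .
\end{equation}

\paragraph{The patterns $\cL$.} The two \emph{pads} of a block $[x,x+M)$ are the intervals $[x-E,\,x-E+3M)$ and $[x+E-3M,\,x+E)$. A \emph{violation} in phase $t$ is a set of one of three kinds.
\begin{enumerate}
\item[(V1)] A subset of a part that is contained in no legal set of that part.
\item[(V2)] A union of proper sets in the six variable gadgets of blocks $p-1$ and $p$ on one track, whose values break (R1) or (R2) at $p$.
\item[(V3)] A union of six such proper sets whose values break (R3) or (R4) at $p$, a lit set in that track's beacon in block $p$, and one cell from each pad of block $p$.
\end{enumerate}
Choose $D$ so that every violation lies within $D$ consecutive cells, and so that, for each $s$, every interval of $D-1$ cells contains more than $2|T|+1$ traps of $\mathcal T_s$ for every two phases. Let $\cL$ consist of the subsets of $[0,D)$ that contain a violation in \emph{every} phase. Translating a set only permutes the phases in which it contains a violation.

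The shapes $\cS$ are now given by \eqref{shapes}. Every step of the construction is computable from the machine for $Q$.

\subsection{Widths at which Leader survives}

Leader chooses phase 0 and answers each move within its part. The only rules that she may break are then tied to lit beacons, and Follower can afford to light those only near the walls.

\begin{lemma}\label{leader}
If $|w-(an+b)|\geq a/2$ for all $n\in Q$, then Leader has a row strategy as in Lemma~\ref{lift}(b).
\end{lemma}

\begin{proof}
Work in phase 0. Call a block $[x,x+M)$ \emph{exposed} if $E-3M<x<w-E+3M$, and \emph{deep} if $E+M\leq x\leq w-E-2M$. Let $Y$ be the set of exposed blocks that are not deep.

Leader imagines the row extended to the right to a whole number of blocks. In the imaginary game Follower moves first, and she replies to every move in the same part, by Lemma~\ref{gadget}(a). When she needs an answer, she takes it from Lemma~\ref{question}(a) with the set $Y$, running a separate question game on each track.

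On each real turn, she enters Follower's latest move in the imaginary game, if there is one and it is not there already. Until she has an imaginary reply on the real board, she invents further moves for him, off the board if possible. She then plays that reply. Call an invented move on the real board a \emph{loan}. Loans begin only when no cell off the board is free, after which every reply is on the board. So she needs to invent a move only when no loaned cell is still really empty. Any really empty cell is then available, and the procedure never gets stuck.

At the end she enters his last move, if necessary, and completes the imaginary game. She also completes the question games with arbitrary questions. Since she never takes a loaned cell, the real position is the restriction of the imaginary one. Her imaginary set is legal in every part, and wherever it is proper, it agrees with the question game.

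Follower holds at least two cells of every interval of length 40 on the board. This is clear if the interval contains the square of a beacon. If it meets a strip without containing its square, then it extends at least 19 cells past the strip and contains four dominoes. If it meets no strip, it also contains at least two dominoes. Hence Leader owns no pattern of $\cB$. Moreover, if a beacon in a deep block is lit, then Follower has a streak there, and a cell in each of the two distant intervals, which lie on the board. He then owns a pattern of $\cB$.

It remains to show that if no deep beacon is lit, her real cells contain no violation in phase 0. They contain none of kind (V1). If they contain a legal set of a part, it is her whole imaginary set in that part, so Lemma~\ref{question}(a) rules out (V2). A violation of kind (V3) requires a lit beacon in a block whose pads both meet the board. That block is in $Y$, so the broken rule is (R4). By Lemma~\ref{question}(a), there are blocks of $Y$ beginning at $x$ and $x'=x+an$, for some $n\in Q$. Since $x'-x\geq100M$, we must have
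\[
E-3M<x<E+M,\qquad w-E-2M<x'<w-E+3M .
\]
This gives $|w-(an+b)|<5M<a/2$, contrary to the hypothesis.
\end{proof}

\subsection{Widths at which Follower wins}

Follower does not know Leader's phase, and she need not answer his questions. He deals with the first problem by filling the test interval. The second is handled by counting: she must take half of the row, so she can afford only a few faults.

\begin{lemma}\label{follower}
If $n\in Q$ is sufficiently large and $w\in\{an+b,\,an+b+1\}$, then Follower can play the row game so that he owns no pattern of $\cB$ and Leader owns a pattern of $\cL$.
\end{lemma}

\begin{proof}
We take $n$ large enough for Lemma~\ref{question}(b) and for $w\geq D$.

\emph{First stage.} Follower divides $T$ into couples, including those of the traps of $\mathcal T_0$ that lie in $T$. He plays only in $T$ until it is full. If Leader has just entered an empty couple he takes its other cell, and otherwise he takes any cell of $T$. Thus she holds no whole couple. On his first turn after $T$ is full, he chooses a phase $s$ in which she holds no whole two-cell part inside $T$. If there is no such phase, he puts $s=0$. At most $2|T|+1$ cells are occupied at this time.

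\emph{Second stage.} Let $p_0$ be the block of phase $s$ whose first cell $x$ satisfies $E-2M<x\leq E-M$. Let $p_1=p_0+100n$. Its first cell $x'$ satisfies $w-E\leq x'\leq w-E+M$. Follower \emph{reserves} the empty cells of all variable gadgets in blocks $p_0-1,\dots,p_1$, and of all beacons in blocks $p_0$ and $p_1$. These blocks lie on the board and outside $T$.

He divides the other empty cells into couples. First he uses every trap of $\mathcal T_s$ whose six cells are on the board and empty. Then he couples the remaining cells consecutively from left to right, reserving the last one if it is left over. Whenever Leader enters a couple, he takes its other cell.

On all his other turns he takes a reserved cell. One is available, since he faces an odd number of empty cells. Moves in reserved cells therefore alternate, starting with his. He uses them to make \emph{attempts}, as follows.

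He chooses a track whose variable gadgets in blocks $p_0-1,\dots,p_1$ and beacons in blocks $p_0,p_1$ are all empty. On it he tries to light the two beacons, and then to ask the questions of Lemma~\ref{question}(b). He plays in one part at a time, by Lemma~\ref{gadget}(b), and stays in that part until it is full. If Leader takes a reserved cell elsewhere in the meantime, he continues arbitrarily within the part. He then gets more than half of it, so the part has a fault. After any part with a fault, the attempt \emph{fails} and he starts another. Once an attempt succeeds, or no empty track remains, he takes reserved cells arbitrarily.

\emph{Follower is safe.} An interval of length 40 that satisfies \eqref{fits} misses $T$ and blocks $p_0$ and $p_1$. It contains at most five cells of variable gadgets, three cells of traps, and one leftover cell. Among 13 disjoint triples of consecutive cells in the interval, at least four contain none of these. Each such triple contains either a first-stage piece of Leader's or a whole couple, and hence a cell of hers. So Follower has no streak in the interval, and owns no pattern of $\cB$.

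\emph{Leader has a single phase.} Let $A$ be her final set, and suppose that she owns no pattern of $\cL$. Then every interval $I$ of $D$ cells on the board has a phase in which $A\cap I$ contains no violation. Two consecutive such intervals share $D-1$ cells. For every two phases, these shared cells contain a trap that Follower used in the second stage, and that trap gives her a violation in one of the two phases. The two intervals must therefore have the same phase. Hence there is a phase $t$ in which $A$ contains no violation at all.

\emph{She has few faults.} In phase $t$, she holds at most half of each part, and less than half of a part with a fault. In any interval $I$ of the board, at most $2\ell$ cells belong to parts not contained in $I$. If $I$ contains $f$ parts with faults, it follows that
\[
|A\cap I|\leq |I|/2+\ell-f .
\]
Since $|A|\geq(w-1)/2$, the whole board has at most $\ell$ faults. Applying the same bound to the intervals on either side of $I$ gives
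\begin{equation}\label{dense}
|A\cap I|\geq(|I|-1)/2-2\ell .
\end{equation}

\emph{Follower chose her phase.} By \eqref{dense}, he holds at most $4\ell+1$ more cells of $T$ than she does. Since she holds no whole couple there, he holds at most $2\ell$ whole couples. For every two phases, some trap in $T$ thus has all three couples split. At most one phase can therefore meet the condition by which he chose $s$. Phase $t$ meets it, so $s=t$. The same count shows that she placed at most $4\ell+2$ pieces outside $T$ before the second stage.

\emph{Some attempt succeeds.} Every failed attempt creates a new fault, so at most $\ell$ attempts fail. A failed attempt uses one track and lets her play in at most $\ell$ others, since she leaves the track only in reply to his moves in its last part. In all, at most $4\ell+2+\ell(\ell+1)<2\ell^2$ tracks are spoiled. He cannot run out of empty tracks, so an attempt succeeds.

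In that attempt, both beacons are lit and every variable asked has a proper set. By Lemma~\ref{question}(b), the values break (R1) or (R2), or (R3) at $p_0$, or (R4) at $p_1$. By the bounds on $x$ and $x'$, each pad of these two blocks contains at least $M$ consecutive cells of the board. By \eqref{dense}, each contains a cell of $A$. Thus $A$ contains a violation of kind (V2) or (V3) in phase $t$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemmata~\ref{follower} and~\ref{lift}(a) give (i), since Follower is P2 at even widths and P1 at odd widths. In (ii), Leader avoids losing by Lemmata~\ref{leader} and~\ref{lift}(b). Follower can avoid streaks at every width with the pairing from~\cite{sl}: he pairs adjacent cells, after taking the last cell if $w$ is odd. By Lemma~\ref{lift}(a) he also avoids losing, so the game is a draw.
\end{proof}

\subsection{Which outcome tables are possible}

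We use the theorem that a language decidable in deterministic space $S$, where $S$ is at least the input length, is accepted in alternating time $O(S^2)$~\cite{cks}. In particular, Theorem~\ref{main} applies to every set $Q$ whose binary encoding is in PSPACE. Taking $Q$ to be the primes gives a game that, for large $n$, is won by P2 at width $an+b$ when $n$ is prime and is drawn there otherwise. Its outcomes are not eventually periodic.

If we allow a polynomial in place of $an+b$, we obtain an exact description.

\begin{corollary}\label{exact}
For a set $K$ of positive integers, the following are equivalent.
\begin{enumerate}
\item[(a)] Membership of $n$ in $K$ is decidable in space polynomial in $n$.
\item[(b)] There are a finite set $\cS$ of shapes and a nonconstant polynomial $p$ with nonnegative integer coefficients such that, for all large $n$, P2 wins Mis\`ere Connect $\cS$ at width $p(n)$ and height three if and only if $n\in K$.
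\end{enumerate}
\end{corollary}

\begin{proof}
A game of width $w$ lasts at most $3w$ moves, so depth-first search solves it in space polynomial in $w$. Thus (b) implies (a). Conversely, if (a) holds, then $K$ is accepted in alternating time $O(n^c)$ for some integer $c\geq1$. The set $Q=\{n^{5c}:n\in K\}$ satisfies the hypothesis of Theorem~\ref{main}. Take $p(n)=an^{5c}+b$.
\end{proof}

\begin{corollary}
There is a fixed finite set $\cS$ for which it is EXPSPACE-complete to decide, given $w$ in binary, whether P2 wins Mis\`ere Connect $\cS$ on the empty board of width $w$ and height three.
\end{corollary}

\begin{proof}
Depth-first search gives membership. By padding, some EXPSPACE-complete language of binary strings $x$ is decidable in space $2^{O(|x|)}$. Let $K$ consist of the integers $n$ with binary expansion $1x$, for $x$ in that language. Then Corollary~\ref{exact} applies. The map $x\mapsto p(n)$, corrected at finitely many inputs, is a polynomial-time reduction.
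\end{proof}

\begin{corollary}
Given a finite set $\cS$ of shapes, consider its outcomes on empty boards of height three. Deciding whether every width is a draw is $\Pi^0_1$-complete. Deciding whether the outcomes are eventually periodic in the width is $\Sigma^0_2$-complete. In particular, both problems are undecidable.
\end{corollary}

\begin{proof}
Each individual outcome is computable, which gives the upper bounds. For the first problem, given a Turing machine, let $Q$ be the set of $n$ such that it halts on the empty input within $\log_2n$ steps. By Theorem~\ref{main}, every width is a draw exactly when the machine never halts.

For the second, we use the fact that it is $\Sigma^0_2$-complete to decide whether a machine enumerates a finite set~\cite{soare}. Let $Q$ consist of the numbers $2^j$ such that the machine prints a new element at step $j$. If $Q$ is finite, all large widths are draws. If $Q$ is infinite, there are infinitely many decisive widths and arbitrarily long runs of drawn widths, so the outcomes are not eventually periodic. In both reductions, $Q$ is decidable in time polynomial in $\log n$.
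\end{proof}

\section{Discussion and Conclusion}

We have shown that the short outcome table of Mis\`ere Connect $k$ depends on the choice of forbidden shapes. With other shapes, and the same rules of play, the empty board of height three can pose any polynomial-space question about its width, up to a polynomial change of variable.

Some of the parity structure does survive. On a board of even height, P2 can avoid losing for every $\cS$: under take-even, any shape that P2 completes lies directly above a copy that P1 completed earlier. In the games built here, parity still decides which player has a chance to win. The computation decides whether that player can use it.

Our shapes are large, numerous and disconnected, and we do not close them under rotation or reflection. The results therefore leave open what happens for a single shape or for Harary's polyominoes.

Finally, our construction uses the two upper rows to distinguish the players. On a single row, nothing of this kind is available. For every finite set of patterns forbidden to both players, is the outcome on a board of height one eventually periodic in the width?

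\end{document}
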